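\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dZ}[1]{\|#1\|_{\mathbb Z}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Small divisors and arbitrarily slow convergence for zero-sum stochastic
linear quadratic games with a horizon-dependent convexity-concavity constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Li, Wu and Zhang proved that the coupled differential Riccati equations (CDREs) of an
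$L^2$-stable zero-sum stochastic linear quadratic (SLQ) game with regime switching converge
exponentially if the convexity-concavity constant $\delta_T$ has a positive lower bound
independent of the horizon $T$. We show that no rate survives if $\delta_T$ is merely positive
for each $T$. We construct $L^2$-stable games with control-dependent noise and constant
coefficients, affine in a parameter $\theta$, for which $\delta_T\ge c(1+T)^{-3}$ and the Riccati
solution is bounded. This solution converges if and only if $\theta$ is not a Brjuno number, and
for suitable $\theta$ it converges more slowly than any prescribed function tending to zero. We also
prove that an $L^2$-stable game either satisfies the horizon-independent bound or has
$\delta_T\le KT^{-2}$. At this threshold we construct games with two regimes and no Brownian noise
whose value at a fixed initial state converges for every $\theta$. The limit is discontinuous exactly at
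the rational $\theta$, and any prescribed rate fails for generic $\theta$. The same occurs with
$\delta_T\ge1$ if stability is weakened to stabilizability.

\medskip
\noindent{\bf Keywords:} Zero-sum stochastic differential games; Turnpike property; Coupled
differential Riccati equations; Regime switching; Brjuno numbers.

\section{Introduction}\label{s1}

Fix a one-dimensional Brownian motion $W$ and an independent irreducible Markov chain $\alpha$ with
finite state space $\mathcal S$ and generator $(\pi_{ij})$. Let $\mathbb F$ be their augmented filtration.
Player $k=1,2$ chooses a square integrable $\mathbb F$-progressive control $u_k$ with values in
$\R^{m_k}$. With $u=(u_1,u_2)$, the state in $\R^n$ evolves by
\begin{equation}\label{state}
dX=[A(\alpha_t)X+B(\alpha_t)u]dt+[C(\alpha_t)X+D(\alpha_t)u]dW,\qquad X(0)=x,\quad\alpha_0=i,
\end{equation}
and Player 1 pays Player 2 the amount
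\begin{equation}\label{cost}
J_T(x,i;u_1,u_2)=\E\int_0^T\big[\ip{Q(\alpha_t)X}{X}+2\ip{S(\alpha_t)X}{u}+\ip{R(\alpha_t)u}{u}\big]dt .
\end{equation}

\noindent\textbf{Problem (M-ZLQ)$_T$.} Given $(x,i)$, find a saddle point
$\bar u_T=(\bar u_{1,T},\bar u_{2,T})$ of $J_T(x,i;\cdot,\cdot)$. Its value is denoted by $V_T(x,i)$.

\medskip
Write $\|u\|^2=\E\int_0^T|u|^2dt$. The \emph{convexity-concavity constant} $\delta_T$ is the largest
real number such that
\begin{equation}\label{delta}
J_T(0,i;u_1,0)\ge\delta_T\|u_1\|^2,\qquad J_T(0,i;0,u_2)\le-\delta_T\|u_2\|^2
\qquad\text{for all }i,u_1,u_2 .
\end{equation}
We are concerned with the following assumptions.
\begin{description}
\item[(A1)] $\inf_{T>0}\delta_T>0$.
\item[(A1)$'$] $\delta_T>0$ for every $T\in(0,\infty)$.
\item[(A2)] The system is $L^2$-stable: if $u=0$, then $\E\int_0^\infty|X|^2dt<\infty$ for every $(x,i)$.
\end{description}
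Under (A1)$'$, every Problem (M-ZLQ)$_T$ has a unique saddle point, and
$V_T(x,i)=\ip{P_T(0,i)x}{x}$, where $P_T$ solves the CDREs \eqref{cdre} below; see
\cite{Sun,WLZ}. Under (A1)--(A2), Li, Wu and Zhang \cite[Proposition 4.1, Theorem 5.1]{LWZ} proved
that $P(i)=\lim_{T\to\infty}P_T(0,i)$ exists and that, for some $K,\mu>0$,
\begin{equation}\label{exp}
|P_T(t,i)-P(i)|\le Ke^{-\mu(T-t)} .
\end{equation}
They deduced the exponential turnpike property of the optimal triple from \eqref{exp}. (Their (A1)
also includes $T=\infty$, which follows for admissible controls by letting $T\to\infty$.)
In \cite[Remark 2.1]{LWZ}, (A1) is described as nearly necessary, and (A2) as serving only to define
the infinite-horizon functional. Since (A1) and (A1)$'$ differ only in the order of two quantifiers,
one may expect a slower version of \eqref{exp} under (A1)$'$--(A2), at least when the limit exists.
One may also expect an algebraic test for the existence of the limit. We show that both expectations
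are false.

Turnpike properties for SLQ control go back to Sun, Wang and Yong \cite{SWY}. Regime switching was
treated by Mei, Wang and Yong \cite{MWY}, and zero-sum games without switching by Sun and Yong
\cite{SY}. The closest recent work is that of Hu, Li, Wang and Xiong \cite{HLWX}. For a single controller
and a stabilizable system, they tie the convergence of the Riccati equation to a horizon-independent
coercivity condition. Their Example 2.12 and Remark 2.13 show that a horizon-dependent convexity
constant does not imply the turnpike property. In that example the constant decays exponentially
and the Riccati solution vanishes identically, so it leaves both questions above open.

For deterministic control with nonnegative weights, Callier and Willems \cite{CW} characterized
convergence of the Riccati solution by linear algebra. Turnpike estimates with slow rates are known
for hyperbolic equations \cite{HZ}. Oscillating average values occur in zero-sum games with compact
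action sets or hidden states \cite{Vig,Zil}, and nonconvergent Riccati recursions have been observed
in non-zero-sum linear quadratic games \cite{SHNK}. We know of no earlier finite-dimensional linear
quadratic problem with constant coefficients in which convergence is arbitrarily slow or is decided
by a small divisor condition.

Our contributions are the following.
\begin{enumerate}
\item Under (A2), either (A1) holds or $\delta_T\le KT^{-2}$ (Theorem \ref{gap}). Thus $T^{-2}$ is the
mildest possible failure of (A1).

\item We construct a family of games with $n=18$ and $D\ne0$, affine in $\theta\in(0,1)$, which satisfies
(A2), has $\delta_T\ge c(1+T)^{-3}$, and has bounded $P_T$. The limit of $P_T(0,i)$ exists if and only if
$\theta$ is rational or
\begin{equation}\label{brj}
\sum_{k\ge0}\frac{\log q_{k+1}}{q_k}=\infty ,
\end{equation}
where $q_k$ are the continued fraction denominators of $\theta$. For every positive function
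$\phi(T)\to0$ there is a $\theta$ for which the limit exists and the error is at least $\phi(T)$ for
\emph{all} large $T$ (Theorem \ref{main}). In particular, no semialgebraic condition characterizes
convergence under (A1)$'$--(A2).

\item Regime switching alone destroys every rate for the value, already at the threshold. We construct
stable games with two regimes, $C=D=0$, $R=\diag(I,-I)$, bounded $P_T$ and
$\delta_T\ge\frac14(1+T)^{-2}$, in which the value at one fixed initial pair converges for every $\theta$.
The limit is discontinuous exactly at the rationals, and any prescribed rate fails on a residual set of
$\theta$. A variant satisfies (A1) and is stabilizable (Theorem \ref{two}). With one regime, $C=D=0$ and
bounded $P_T$, a convergent value always has error $O(1/T)$ (Proposition \ref{one}).
\end{enumerate}

The irrationals for which \eqref{brj} fails are the \emph{Brjuno numbers}, known from the linearization
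of holomorphic germs \cite{Br,Yo}. The use of nearly simultaneous zeros of two oscillations to defeat
growth bounds for algebraic differential equations goes back to Vijayaraghavan \cite{Vij}; see also
\cite{BP}. The difficulty here is to produce such an effect inside a bounded Riccati solution while
keeping convexity and concavity on every horizon. We give each player a separate state and couple the
players by bilinear terms. These terms do not appear in \eqref{delta}, but they allow the Riccati
solution of one player to set the effective control cost of the other.

Section \ref{s2} collects the tools. Section \ref{s3} determines the threshold for $\delta_T$.
Sections \ref{s4} and \ref{s5} contain the two constructions.

\section{Preliminaries}\label{s2}

The letters $K,c$ denote positive constants that may change from line to line, and
$\mathsf J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The CDREs are
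\begin{equation}\label{cdre}
\dot P_T(t,i)+\mathcal M-\mathcal L\mathcal N^{-1}\mathcal L^\top=0,\qquad P_T(T,i)=0,
\end{equation}
where, with $P=P_T(t,i)$ and all coefficients evaluated at $i$,
\begin{gather*}
\mathcal M=PA+A^\top P+C^\top PC+Q+\textstyle\sum_j\pi_{ij}P_T(t,j),\\
\mathcal L=PB+C^\top PD+S^\top,\qquad \mathcal N=R+D^\top PD .
\end{gather*}
There is at most one solution with invertible $\mathcal N$, because the equation is locally Lipschitz
on that set. We put $\Theta_T=-\mathcal N^{-1}\mathcal L^\top$.

Assumption (A2) yields positive definite matrices satisfying the strict coupled Lyapunov inequalities.
It\^o's formula and Gronwall's inequality then give the following standard estimate (compare
\cite[Proposition 2.1]{LWZ} and the proof of \cite[Proposition 3.2]{SY}). If
$dX=(AX+b)dt+(CX+\sigma)dW$ and $X(0)=0$, then
\begin{equation}\label{stab}
\E|X(t)|^2\le K\int_0^te^{-\mu(t-r)}\,\E\big(|b(r)|^2+|\sigma(r)|^2\big)dr .
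\end{equation}
In particular $\|X\|\le K(\|b\|+\|\sigma\|)$, with $K$ independent of the horizon.

Our examples are easiest to describe with a terminal cost. For $h(x,i)=\ip{H(i)x}{x}$ with $H(i)$
symmetric, set
\[
\mathcal G^uh(x,i)=2\ip{H(i)x}{A(i)x+B(i)u}+h(C(i)x+D(i)u,i)+\textstyle\sum_j\pi_{ij}h(x,j).
\]
Given quadratic forms $\ell(\cdot,i,\cdot)$ in $(x,u)$ and $h_0(\cdot,i)$ in $x$, the functional
\begin{equation}\label{bolza}
J_T(x,i;u)=\E\Big[\int_0^T\ell(X,\alpha_t,u)\,dt+h_0(X(T),\alpha_T)\Big]-h_0(x,i)
\end{equation}
is of the form \eqref{cost}. Indeed, by It\^o's formula its running cost is the $T$-independent
quadratic form $\ell+\mathcal G^uh_0$.

\begin{proposition}\label{ver}
Let \eqref{bolza} satisfy (A1)$'$. Suppose that $h_0$ extends to a $C^1$ family $(h_t)_{t\ge0}$ of quadratic
forms such that, for all $(t,x,i)$, the function $u\mapsto\ell(x,i,u)+\mathcal G^uh_t(x,i)$ has a unique
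critical point, with critical value $\partial_th_t(x,i)$. Then
\[
\ip{P_T(t,i)x}{x}=h_{T-t}(x,i)-h_0(x,i),\qquad V_T=h_T-h_0 .
\]
The unique saddle point is generated by the feedback $\Theta_T(t,i)x$, which is the critical point
associated with $h_{T-t}$.
\end{proposition}

\begin{proof}
Define $P_T$ by the stated formula. Then
$\ell+\mathcal G^uh_{T-t}=\ip{\mathcal Mx}{x}+2\ip{\mathcal Lu}{x}+\ip{\mathcal Nu}{u}$.
The hypothesis therefore says that $\mathcal N$ is invertible and that \eqref{cdre} holds. By It\^o's formula,
\[
J_T(x,i;u)=\ip{P_T(0,i)x}{x}+\E\int_0^T\ip{\mathcal N(u-\Theta_TX)}{u-\Theta_TX}\,dt .
\]
The map $u\mapsto u-\Theta_TX$ is continuous and affine, and it vanishes at the outcome of the feedback.
That outcome is thus a critical point of $J_T$. Since $\delta_T>0$, it is the unique saddle point.
\end{proof}

\section{The decay of the convexity-concavity constant}\label{s3}

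We first determine how mildly (A1) can fail. The proof adapts the IMS localization formula for
Schr\"odinger operators \cite[Chapter 3]{CFKS}. The statement resembles finite-size criteria for
spectral gaps \cite{Kn}.

\begin{theorem}\label{gap}
Let (A2) hold. Then $T\mapsto\delta_T$ is nonincreasing, and there is $K>0$ such that
\[
\inf_{T'>0}\delta_{T'}\ge\delta_T-KT^{-2},\qquad T>0 .
\]
Consequently, either (A1) holds or $\delta_T\le KT^{-2}$ for all $T$.
\end{theorem}

\begin{proof}
It suffices to treat each player separately, and the two cases differ by a sign. Take $x=0$ and $u_2=0$.
In this proof $u$, $S$ and $\delta_T$ refer to Player 1 only.

Let $u$ be a control on $[0,T]$ for the initial regime $i$, and let $r>0$. On $[0,T+r]$, use the control
that vanishes before time $r$ and on $\{\alpha_r\ne i\}$, and otherwise applies $u$ to the shifted noises.
Its cost and squared norm are those of $u$ multiplied by $\mathbb P(\alpha_r=i)>0$. Hence
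$\delta_{T+r}\le\delta_T$.

Now let $T'\ge T=3\tau$, and let $u$ be a control on $[0,T']$ with state $X$. For $j\ge0$ put
$\chi_j(t)=\cos\frac\pi2(t/\tau-j)$ if $|t/\tau-j|\le1$, and $\chi_j(t)=0$ otherwise. For almost every $t\ge0$,
\[
\textstyle\sum_j\chi_j^2=1,\qquad\sum_j\chi_j\dot\chi_j=0,\qquad\sum_j\dot\chi_j^2=\pi^2/(4\tau^2).
\]
Write the state of the control $\chi_ju$ as $\chi_jX+Y_j$, and set $Y=\sum_j\chi_jY_j$. These processes
start from zero and satisfy
\[
dY_j=(AY_j-\dot\chi_jX)dt+CY_jdW,\qquad dY=\Big(AY+\sum_j\dot\chi_jY_j\Big)dt+CYdW .
\]
By \eqref{stab}, $\sum_j\|Y_j\|^2\le K\tau^{-2}\|u\|^2$, and then $\|Y\|\le K\tau^{-2}\|u\|$. Therefore
\begin{equation}\label{ims}
\sum_jJ_{T'}(\chi_ju)-J_{T'}(u)
=\E\int_0^{T'}\Big[2\ip{QX+S^\top u}{Y}+\sum_j\ip{QY_j}{Y_j}\Big]dt\le K\tau^{-2}\|u\|^2 .
\end{equation}
The control $\chi_ju$ is supported in some interval $[r,r+2\tau]$ with $r\ge0$, and its state vanishes up to
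time $r$. By conditioning on $\mathcal F_r$ and using monotonicity, its cost on $[r,(r+3\tau)\wedge T']$ is at
least $\delta_T\|\chi_ju\|^2$. By \eqref{stab}, its cost after time $r+3\tau$ is at least
$-Ke^{-\mu\tau}\|\chi_ju\|^2$. Summing over $j$ and using \eqref{ims} gives
$J_{T'}(u)\ge(\delta_T-K\tau^{-2})\|u\|^2$.
\end{proof}

Thus all conclusions of \cite{LWZ} hold under (A2) and $\limsup_{T\to\infty}T^2\delta_T=\infty$.
Theorem \ref{two} will show that this condition cannot be replaced by $\liminf_{T\to\infty}T^2\delta_T>0$.

\section{Asymptotic properties of the CDREs and Brjuno numbers}\label{s4}

In this section the coefficients do not depend on the regime, so the chain is arbitrary. For
$\theta\in(0,1)$ let
\begin{gather*}
\mathsf A=\diag(0,\mathsf J,\theta\mathsf J)\in\R^{5\times5},\qquad g=(3,1,0,1,0)^\top,\\
e(t)=(1,\cos t,\sin t,\cos\theta t,\sin\theta t)^\top,\qquad s(t)=(\sin t,\sin\theta t)^\top .
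\end{gather*}
Then $\dot e=\mathsf A^\top e$ and $\beta(t):=\ip{e(t)}{g}=3+\cos t+\cos\theta t\in[1,5]$.

Each player has a state $X_k=(y_k,z_k,\hat z_k)\in\R^5\times\R^2\times\R^2$. With the index $k$ omitted, it obeys
\begin{equation}\label{st1}
\begin{aligned}
dy&=(\mathsf Ay+ga)\,dt+(b,0,\gamma^1,0,\gamma^2)^\top dW,\\
dz&=v\,dt+\gamma\,dW,\qquad d\hat z=\hat v\,dt+v\,dW .
\end{aligned}
\end{equation}
Here $a,b\in\R$ and $\gamma=(\gamma^1,\gamma^2),v,\hat v\in\R^2$ are determined from the player's control by
\begin{equation}\label{fb1}
u_k=\big(a_k+\ip{g}{y_k},\ b_k,\ \gamma_k,\ v_k+z_k,\ \hat v_k+\hat z_k\big)\in\R^8 .
\end{equation}
The performance functional is \eqref{bolza} with
\begin{equation}\label{c1}
\begin{gathered}
\ell=a_1^2+|\hat v_1|^2-a_2^2-|\hat v_2|^2+2(b_1a_2-b_2a_1),\\
h_0=\psi_0(X_1)-\psi_0(X_2),\qquad\psi_0(y,z,\hat z)=\ip{e(0)}{y}^2+2|z|^2+|\hat z|^2 .
\end{gathered}
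\end{equation}
This is a game \eqref{state}--\eqref{cost} with $n=18$ and $m_1=m_2=8$. Its coefficients are affine in $\theta$.

\begin{theorem}\label{main}
The game \eqref{st1}--\eqref{c1} has the following properties.
\begin{description}
\item[(i)] For every $\theta\in(0,1)$, (A2) holds, $\delta_T\ge c(1+T)^{-3}$, and $|P_T(t,i)|\le K$, with
absolute constants $c,K>0$.
\item[(ii)] The limit $P(i)=\lim_{T\to\infty}P_T(0,i)$ exists if and only if $\theta$ is rational or
satisfies \eqref{brj}.
\item[(iii)] For every $\phi:[0,\infty)\to(0,\infty)$ tending to zero, there is an irrational
$\theta\in(0,1)$ for which the limit exists and $|P_T(0,i)-P(i)|\ge\phi(T)$ for all sufficiently large $T$.
\end{description}
\end{theorem}

The arithmetic enters through the integral
\[
I_\theta(T)=\int_0^T\frac{dt}{F(t)},\qquad F(t)=1+(1+t)^2(\sin^2t+\sin^2\theta t).
\]
We estimate it first, by the usual continued fraction method for Diophantine series (see, e.g., \cite{Ri}).

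\begin{proposition}\label{arith}
We have $I_\theta(\infty)=\infty$ if and only if $\theta$ is rational or satisfies \eqref{brj}. For
irrational $\theta\in(0,1)$, with an absolute constant $K$,
\begin{equation}\label{Iup}
I_\theta(T)\le K\Big(1+\sum_{q_k\le T}\frac{\log q_{k+1}}{q_k}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\dZ{\cdot}$ be the distance to $\mathbb Z$, and let $\asymp$ denote two-sided bounds with absolute constants.
Take an integer $l\ge1$ and $t=\pi(l+r)$ with $|r|\le\frac12$. Then
$|s(t)|^2\asymp r^2+\dZ{l\theta+r\theta}^2\asymp r^2+\dZ{l\theta}^2$. Hence $F(t)\asymp m^2+l^2r^2$, where
$m=1+l\dZ{l\theta}\le\frac32l$. It follows that
\[
\int_{\pi(l-1/2)}^{\pi(l+1/2)}\frac{dt}{F(t)}\asymp\frac1{lm}\arctan\frac l{2m}
\asymp\kappa_l:=\frac1{l(1+l\dZ{l\theta})}.
\]
So $I_\theta(T)\le K(1+\sum_{l\le T}\kappa_l)$, and $I_\theta(\infty)=\infty$ if and only if $\sum_l\kappa_l=\infty$.
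For rational $\theta$, the multiples of the denominator make this series diverge.

Let $\theta$ be irrational, with convergents $p_k/q_k$ and $q_0=1$. Recall that
$|\theta-p_k/q_k|<1/(q_kq_{k+1})$ and $q_k\ge2^{(k-1)/2}$. The latter gives
\begin{equation}\label{fib}
\sum_k\frac{1+\log q_k}{q_k}\le K .
\end{equation}

For a lower bound, take $k\ge1$ and $l=jq_k$ with $1\le j\le(q_{k+1}/q_k)^{1/2}$. Then
$q_k\le l<q_{k+1}$ and $l\dZ{l\theta}\le j^2q_k/q_{k+1}\le1$, so $\kappa_l\ge1/(2jq_k)$. Thus
\[
\sum_l\kappa_l\ge\sum_{k\ge1}\frac{\log(q_{k+1}/q_k)}{4q_k}.
\]
By \eqref{fib}, the right side is infinite under \eqref{brj}.

For an upper bound, split the positive integers into the ranges $q_k/2\le l<q_{k+1}/2$, $k\ge0$, and
consider one range. Its multiples of $q_k$ contribute at most $(1+\log q_{k+1})/q_k$, because
$\kappa_l\le1/l$. They contribute nothing to $\sum_{l\le T}\kappa_l$ if $q_k>T$. For the other $l$ we have
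$|l\theta-lp_k/q_k|<1/(2q_k)$, and hence $\dZ{l\theta}\ge\frac12\dZ{lp_k/q_k}$. If moreover
$(j-1)q_k<l<jq_k$, then $l\ge jq_k/2$, and the residues $lp_k$ modulo $q_k$ are distinct and nonzero.
Since $\kappa_l\le1/(l^2\dZ{l\theta})$, these $l$ contribute at most
\[
\sum_{j\ge1}\frac8{j^2q_k^2}\sum_{r=1}^{q_k-1}\frac1{\dZ{r/q_k}}\le K\frac{1+\log q_k}{q_k}.
\]
Together with \eqref{fib}, this proves \eqref{Iup}. In particular, $I_\theta(\infty)<\infty$ for Brjuno numbers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: stability.} If $u_k=0$, then
\[
\dot y=(\mathsf A-gg^\top)y,\qquad\dot z=-z,\qquad d\hat z=-\hat z\,dt-z\,dW .
\]
It suffices to show that $\mathsf A-gg^\top$ is Hurwitz. An eigenpair $(\lambda,f)$ of this matrix satisfies
$\operatorname{Re}\lambda\,|f|^2=-|g^\top f|^2$. If $\operatorname{Re}\lambda\ge0$, then $g^\top f=0$ and $f$ is an
eigenvector of $\mathsf A$. But the eigenvalues $0,\pm\mathrm i,\pm\mathrm i\theta$ of $\mathsf A$ are simple, and none
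of the eigenvectors $(1,0,0,0,0)$, $(0,1,\pm\mathrm i,0,0)$, $(0,0,0,1,\pm\mathrm i)$ is annihilated by $g^\top$.
So (A2) holds.

\emph{Step 2: convexity and concavity.} Exchanging the players changes the sign of $J_T$, so it suffices
to consider $x=0$ and $u_2=0$. Then all variables of Player 2 vanish. Omitting the index $1$, we have
\[
J:=J_T(0,i;u_1,0)=\|a\|^2+\|\hat v\|^2+\E\big[\eta(T)^2+2|z(T)|^2+|\hat z(T)|^2\big],
\]
where $\eta(t)=\ip{e(T-t)}{y(t)}$ satisfies $d\eta=\beta(T-t)a\,dt+(b+\ip{s(T-t)}{\gamma})dW$.
Put $\tau=1+T$. The It\^o isometry and the Cauchy--Schwarz inequality give
\begin{align*}
\|v\|^2&=\E\Big|\hat z(T)-\int_0^T\hat v\,dt\Big|^2\le\tau J,\\
\|\gamma\|^2&=\E\Big|z(T)-\int_0^Tv\,dt\Big|^2\le\tau\big(J+\|v\|^2\big)\le2\tau^2J,\\
\|b+\ip{s(T-\cdot)}{\gamma}\|^2&=\E\Big|\eta(T)-\int_0^T\beta(T-t)a\,dt\Big|^2\le25\tau J .
\end{align*}
Hence $\|b\|^2\le K\tau^2J$. Since $e^{\mathsf At}$ is orthogonal, \eqref{st1} now yields
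$\E|X_1(t)|^2\le K\tau^2J$ on $[0,T]$. By \eqref{fb1}, $\|u_1\|^2\le K\tau^3J$. Thus $\delta_T\ge c(1+T)^{-3}$.

\emph{Step 3: the solution of the CDREs.} Let $w$ solve
\begin{equation}\label{w}
\dot w=\frac{\beta(t)^2}{1+\rho},\qquad\rho:=w+\tfrac12(1+t)^2|s(t)|^2,\qquad w(0)=1 .
\end{equation}
This solution is increasing and global. We claim that Proposition \ref{ver} applies to
\[
h_t=\psi_t(X_1)-\psi_t(X_2),\qquad
\psi_t=\frac{\ip{e(t)}{y}^2}{w(t)}+\frac{2|z|^2}{(1+t)^2}+\frac{|\hat z|^2}{1+t}.
\]
At a fixed state, \eqref{fb1} is a translation, so we may use $(a,b,\gamma,v,\hat v)$ as variables. Writing now
$\eta=\ip{e(t)}{y}$ and $\tau=1+t$, we have
\[
\mathcal G^u\psi_t=\frac{2\eta(\ip{\dot e}{y}+\beta a)+(b+\ip s\gamma)^2}{w}
+\frac{4\ip zv+2|\gamma|^2}{\tau^2}+\frac{2\ip{\hat z}{\hat v}+|v|^2}{\tau}.
\]
For each player, the variables $\hat v,v,\gamma$ are eliminated by the three nondegenerate minimizations
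\begin{gather*}
\min_{\hat v}\Big[|\hat v|^2+\frac{2\ip{\hat z}{\hat v}}\tau\Big]=-\frac{|\hat z|^2}{\tau^2},\qquad
\min_v\Big[\frac{|v|^2}\tau+\frac{4\ip zv}{\tau^2}\Big]=-\frac{4|z|^2}{\tau^3},\\
\min_\gamma\Big[\frac{(b+\ip s\gamma)^2}w+\frac{2|\gamma|^2}{\tau^2}\Big]=\frac{b^2}\rho .
\end{gather*}
The first two values are the time derivatives of the $\hat z$ and $z$ terms of $\psi_t$. The terms containing
$b_1,b_2$ are now
\[
\frac{b_1^2-b_2^2}\rho+2(b_1a_2-b_2a_1).
\]
Their unique critical point is $b_1=-\rho a_2$, $b_2=-\rho a_1$, with value $\rho(a_1^2-a_2^2)$. Up to the
player's sign, what remains for each player is
\[
\min_a\Big[(1+\rho)a^2+\frac{2\eta(\ip{\dot e}{y}+\beta a)}w\Big]
=\frac{2\eta\ip{\dot e}{y}}w-\frac{\beta^2\eta^2}{(1+\rho)w^2}=\partial_t\frac{\eta^2}w .
\]
Every elimination was nondegenerate, so the claim follows. Thus $\ip{P_T(t,i)x}{x}=h_{T-t}(x)-h_0(x)$.
This form is bounded because $w\ge1$, and (i) is proved.

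\emph{Step 4: convergence.} Since $\frac12F\le1+\rho\le2wF$ and $1\le\beta\le5$, equation \eqref{w} gives
\begin{equation}\label{wI}
\sqrt{1+I_\theta(T)}\le w(T)\le1+50I_\theta(T).
\end{equation}
If $I_\theta(\infty)=\infty$, then $w\to\infty$ and $h_T\to0$. Otherwise $w$ has a finite limit, and the entry
$\sin^2T/w(T)$ of $h_T$ does not converge. Now (ii) follows from Proposition \ref{arith}.

\emph{Step 5: slow convergence.} Given integers $1\le k_1<k_2<\cdots$, define $\theta$ by its continued
fraction, with $q_{k+1}=d_kq_k+q_{k-1}$, where $d_k=2^{q_k}$ if $k\in\{k_j\}$ and $d_k=1$ otherwise. Then
$d_k\le q_{k+1}\le2d_kq_k$. Each $k_j$ contributes at least $\log2$ to the series in \eqref{brj}, so the limit
$P(i)$ exists. By \eqref{Iup}, \eqref{fib} and \eqref{wI},
\[
w(T)\le K_0\big(1+\#\{j:q_{k_j}\le T\}\big),
\]
where $K_0$ does not depend on the sequence $(k_j)$. Choose the sequence so that
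$\phi(T)\le1/(K_0(1+j))$ for all $T\ge k_j$. As $q_k\ge k$, we obtain $1/w(T)\ge\phi(T)$ for all
$T\ge q_{k_1}$. The first diagonal entry of $P_T(0,i)-P(i)$ is $1/w(T)$, which proves (iii).
\end{proof}

\begin{corollary}
For $n=18$ and $m_1=m_2=8$, there is no semialgebraic set $\mathcal E$ of coefficients such that, among games
satisfying (A1)$'$--(A2), the matrices $P_T(0,i)$ converge exactly when the coefficients belong to $\mathcal E$.
\end{corollary}

\begin{proof}
Otherwise the Brjuno numbers in $(0,1)$ would form a finite union of points and intervals. They contain
all quadratic irrationals in $(0,1)$ and no rational number, so this is impossible.
\end{proof}

By the Tarski--Seidenberg theorem, this excludes every finite criterion built from rank conditions, signs
of real parts of eigenvalues, matrix inequalities, and solvability of algebraic Riccati equations.

\section{The loss of every rate under pure regime switching}\label{s5}

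The previous construction uses control-dependent noise, and its matrix $\mathcal N$ degenerates as the
horizon grows. We now work with $C=D=0$ and $\mathcal N=R=\diag(I,-I)$, at the threshold of Theorem \ref{gap}.

Let $\mathcal S=\{1,-1\}$, with both transition rates equal to $\frac14$. Then
$M(t)=\alpha_t-\alpha_0+\frac12\int_0^t\alpha_rdr$ is a martingale with $\langle M\rangle_t=t$. Write a vector of
$\R^{13}=\R^7\times\R^6$ as
\[
Z=(y,z),\qquad y=(y_0,y_1,y_2,y_3),\qquad z=(z_0,z_1,z_2),
\]
where $y_0,z_0\in\R^4$ and the other components are scalars. Fix $\theta\in(0,1)$, $\omega>0$ and
$\lambda\in\{0,1\}$. In this section, $\mathsf A$ acts as $\mathsf A_0=\frac\omega2\diag(\mathsf J,\theta\mathsf J)$ on $y_0$
and on $z_0$, and as zero on the other components. Define
\[
\Gamma Z=\big((fy_1,0,0,y_2),\,(0,z_2,0)\big),\qquad f=(2,0,2,0)^\top,
\]
so that $\Gamma^2=0$. With $u_1\in\R^7$ and $u_2\in\R^6$, the state equation is
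\begin{equation}\label{st2}
\dot X=\Big[(I-\alpha_t\Gamma)\mathsf A(I+\alpha_t\Gamma)+\frac{\alpha_t}2\Gamma-\lambda I\Big]X+(I-\alpha_t\Gamma)u .
\end{equation}
Put $Z=(I+\alpha_t\Gamma)X$ and $v=(a,b)=u-\lambda Z$, where $a$ and $b$ are partitioned like $y$ and $z$. Since
$\Gamma Z=\Gamma X$ and $d\alpha=dM-\frac12\alpha\,dt$, the product rule gives
\begin{equation}\label{Z}
dZ=(\mathsf AZ+v)\,dt+\Gamma Z\,dM .
\end{equation}
Thus the switching acts as a multiplicative noise. The performance functional is \eqref{bolza} with
\begin{equation}\label{c2}
\begin{aligned}
\ell&=|a|^2-|b|^2+2\big(\ip{y_0}{b_0}+y_1b_1+y_2b_2\big),\\
h_0&=|y_0|^2-\ip{H(y_0+z_0)}{y_0+z_0}+2y_1^2-z_1^2+y_2^2-\tfrac12(y_2+z_2)^2+y_3^2,
\end{aligned}
\end{equation}
where $H=\diag(\frac34,\frac14,\frac34,\frac14)$. Let $x_*$ be the state which, in regime $1$, has $z_2=1$ and all
other components of $Z$ equal to zero. Write $V_T^\theta=V_T(x_*,1)$.

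\begin{theorem}\label{two}
The game \eqref{st2}, \eqref{c2} has bounded $P_T$, and the following statements hold.
\begin{description}
\item[(i)] If $\lambda=1$, then (A2) holds and $\delta_T\ge\frac14(1+T)^{-2}$. If $\lambda=0$, then $\delta_T\ge1$ for all
$T$, and the system is $L^2$-stabilizable.
\item[(ii)] The limit $V^\theta=\lim_{T\to\infty}V_T^\theta$ exists for every $\theta\in(0,1)$.
\item[(iii)] For every $\omega>0$ outside a countable set, and both values of $\lambda$, the function
$\theta\mapsto V^\theta$ is discontinuous at every rational point and continuous at every irrational point.
\item[(iv)] For such $\omega$ and every positive function $\phi(T)\to0$, a residual set of $\theta\in(0,1)$ satisfies
\[
\limsup_{T\to\infty}\frac{|V_T^\theta-V^\theta|}{\phi(T)}=\infty .
\]
\end{description}
Statements (ii)--(iv) also hold for the initial saddle action $\Theta_T(0,1)x_*$ in place of $V_T^\theta$.
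\end{theorem}

The value will turn out to record a time average of a quasi-periodic function. We study this average first.
On $\mathbb T^2=(\R/2\pi\mathbb Z)^2$ let $G(\varphi)=5-\cos\varphi_1-\cos\varphi_2$, and put $\nu=(1,\theta)$.

\begin{proposition}\label{mean}
The solution of
\begin{equation}\label{pxw}
\dot p=G(\omega t\nu)-p^2,\qquad\dot\xi=1-p\xi,\qquad\dot w=1-\xi^2,\qquad(p,\xi,w)(0)=(2,0,1),
\end{equation}
is global, $(p,\xi)$ is bounded, $\frac23\le\dot w\le1$, and $\Lambda(\theta)=\lim_{t\to\infty}w(t)/t$ exists. For all
$\omega>0$ outside a countable set, the discontinuity points of $\Lambda$ in $(0,1)$ are exactly the rationals.
\end{proposition}

\begin{proof}
Consider the first two equations with the forcing $G(\varphi+\omega t\nu)$, where $\varphi\in\mathbb T^2$ and
$\omega\ge0$. Since $3\le G\le7$, the rectangle $[\sqrt3,\sqrt7]\times[0,1/\sqrt3]$ is forward invariant.
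Subtracting the equations shows that two solutions which stay in the larger rectangle $[1,3]\times[-1,1]$
during $[t_0,t]$ differ at time $t$ by at most $Ke^{-(t-t_0)}$, with $K$ absolute.

Start at $(2,0)$ at time $-N$ and let $N\to\infty$. The value at time $0$ converges uniformly to a function
$(\hat p,\hat\xi)(\varphi;\theta,\omega)$, which is therefore jointly continuous. The path
$t\mapsto(\hat p,\hat\xi)(\varphi+\omega t\nu)$ is the only solution on $\R$ that stays in the larger rectangle.
In particular, $\hat\xi=G^{-1/2}$ when $\omega=0$. For $\omega>0$, the solution of \eqref{pxw} satisfies
$\xi(t)-\hat\xi(\omega t\nu)\to0$. By equidistribution,
\[
\Lambda(\theta)=1-\int\hat\xi^2\,dm_\theta ,
\]
where $m_\theta$ is the Haar probability measure on the closure of $\R\nu$ in $\mathbb T^2$. For irrational $\theta$,
this is the normalized Lebesgue measure $m$. Moreover $m_{\theta'}\to m$ weakly when $\theta'$ tends to an
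irrational, as one sees from the Fourier coefficients. So $\Lambda$ is continuous at the irrationals. It is
discontinuous at a rational $\theta$ whenever
\[
\Delta_\theta(\omega):=\int\hat\xi(\varphi;\theta,\omega)^2\,d(m_\theta-m)(\varphi)\ne0 .
\]

Fix a rational $\theta$. The expansion $1/G=\sum_{j\ge0}5^{-j-1}(\cos\varphi_1+\cos\varphi_2)^j$ shows that the
Fourier coefficients of $1/G$ are summable and all strictly positive. The number $\Delta_\theta(0)$ is the sum
of those indexed by $k\in\mathbb Z^2\setminus\{0\}$ with $\ip k\nu=0$. Hence $\Delta_\theta(0)>0$.

Next, $\Delta_\theta$ is real analytic on $(0,\infty)$. Let $\mathcal B$ be the Banach space of continuous functions
on $\mathbb T^2$ with a continuous directional derivative $\partial_\nu$. The pair $(\hat p,\hat\xi)$ is a zero of the
polynomial map
\[
\mathcal B^2\times(0,\infty)\to C(\mathbb T^2)^2,\qquad
(p,\xi,\omega)\mapsto(\omega\partial_\nu p+p^2-G,\ \omega\partial_\nu\xi+p\xi-1).
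\]
Its derivative in $(p,\xi)$ is triangular, with diagonal entries $\omega\partial_\nu+2\hat p$ and
$\omega\partial_\nu+\hat p$. For continuous $k\ge1$, the operator $\omega\partial_\nu+k$ has the bounded inverse
\[
\psi\mapsto\int_0^\infty\exp\Big(-\int_0^tk(\cdot-\omega r\nu)\,dr\Big)\psi(\cdot-\omega t\nu)\,dt .
\]
The analytic implicit function theorem gives a local analytic branch of zeros. This branch takes values in
the larger rectangle, so it coincides with $(\hat p,\hat\xi)$. This proves analyticity.

Since $\Delta_\theta$ is continuous and positive at $\omega=0$, it has at most countably many zeros. The union of
these zero sets over rational $\theta$ is the required exceptional set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
\emph{Step 1: proof of (i).} Suppose that $v=-Z$ in \eqref{Z}. Then $\Gamma Z(t)=e^{-t}\Gamma Z(0)$ and
$\frac d{dt}\E|Z|^2=-2\E|Z|^2+|\Gamma Z|^2$, so $Z$ and $X$ are square integrable on $[0,\infty)$. This proves
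(A2) for $\lambda=1$, and shows that the feedback $u=-Z$ is stabilizing for $\lambda=0$.

Let $x=0$ and $u_2=0$. Then $z=0$ and $b=0$, so
\[
J:=J_T(0,i;u_1,0)\ge\|a\|^2+\tfrac14\E|y(T)|^2 .
\]
If $\lambda=0$, then $u_1=a$ and $J\ge\|u_1\|^2$. If $\lambda=1$, then $u_1=a+y$. By \eqref{Z}, with $\mathsf A$
restricted to the $y$ variables,
\[
y(t)=\E\Big[e^{\mathsf A(t-T)}y(T)-\int_t^Te^{\mathsf A(t-r)}a(r)\,dr\,\Big|\,\mathcal F_t\Big].
\]
Thus $\E|y(t)|^2\le4(1+T)J$, and $\|u_1\|\le(1+2\sqrt{T(1+T)})\sqrt J\le2(1+T)\sqrt J$. The estimates for
Player 2 are the same, because $h_0\le-\frac14|z|^2$ when $y=0$.

\emph{Step 2: the solution of the CDREs.} For a quadratic form $h$ in $Z$, equation \eqref{Z} gives
$\mathcal G^uh=\ip{\nabla h}{\mathsf AZ+v}+h(\Gamma Z)$. The condition in Proposition \ref{ver} therefore reads
\begin{equation}\label{isaacs}
\partial_th=\ip{\nabla h}{\mathsf AZ}+h(\Gamma Z)-\sum_{j=0}^3\big|\tfrac12\partial_{y_j}h\big|^2
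+\sum_{j=0}^2\big|y_j+\tfrac12\partial_{z_j}h\big|^2 .
\end{equation}
We take $h_t=h^{(0)}+h^{(1)}+h^{(2)}+h^{(3)}$, where
\begin{align*}
h^{(0)}&=|y_0|^2-\big|H^{1/2}e^{\mathsf A_0t}(y_0+z_0)\big|^2,&
h^{(1)}&=py_1^2-\frac{(z_1+\xi y_1)^2}w,\\
h^{(2)}&=(1+\rho_1)y_2^2-s(y_2+z_2)^2-\rho_2z_2^2,&
h^{(3)}&=\frac{y_3^2}{1+t},
\end{align*}
and $p,\xi,w,s,\rho_1,\rho_2$ are scalar functions of $t$. Then
\[
h_t(\Gamma Z)=\big(G(\omega t\nu)-1\big)y_1^2+\frac{y_2^2}{1+t}-\frac{z_2^2}w ,
\]
so \eqref{isaacs} splits into four blocks. In block $0$ the two squares cancel, and the equation holds.
Block $3$ is immediate. In block $1$, with $\eta=z_1+\xi y_1$, the equation is
\[
\dot p\,y_1^2-2\dot\xi\,\frac{y_1\eta}w+\dot w\,\frac{\eta^2}{w^2}
=(G-p^2)y_1^2+2(p\xi-1)\frac{y_1\eta}w+(1-\xi^2)\frac{\eta^2}{w^2},
\]
which is \eqref{pxw}. In block $2$, comparing the coefficients of $y_2z_2$, $y_2^2$ and $z_2^2$ gives
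\begin{equation}\label{srho}
\begin{aligned}
\dot s&=(1-s)\rho_2-s\rho_1,& s(0)&=\tfrac12,\\
\dot\rho_1&=\tfrac1{1+t}-\rho_1-\rho_1^2+(1-s)(\rho_2-\rho_1),&\rho_1(0)&=0,\\
\dot\rho_2&=\tfrac1w-\rho_2-\rho_2^2+s(\rho_1-\rho_2),&\rho_2(0)&=0 .
\end{aligned}
\end{equation}
The vector field does not point outward on any face of $\{0\le s\le1,\ \rho_1\ge0,\ \rho_2\ge0\}$, so this set
is forward invariant. The upper right derivative of $\bar\rho=\max(\rho_1,\rho_2)$ is at most
$K(1+t)^{-1}-\bar\rho$. Hence the solution is global and $\bar\rho\le K(1+t)^{-1}$.

By Proposition \ref{ver}, $P_T$ is bounded and
\begin{equation}\label{val}
V_T^\theta=\tfrac12-s(T)-\rho_2(T).
\end{equation}
At time $0$, the only possibly nonzero components of $v$ for the saddle point starting from $(x_*,1)$ are
\begin{equation}\label{act}
a_2=s(T),\qquad b_2=-s(T)-\rho_2(T).
\end{equation}

\emph{Step 3: the limit.} Set $\sigma=s-s^2\rho_1+(1-s)^2\rho_2$, so that $\sigma-s=O(1/t)$. When $\sigma$ is
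differentiated using \eqref{srho}, the terms linear in $(\rho_1,\rho_2)$ add up to
\[
(1-s)\rho_2-s\rho_1+s^2\rho_1-(1-s)^2\rho_2-s(1-s)(\rho_2-\rho_1)=0 .
\]
Therefore
\[
\dot\sigma=\frac{(1-s)^2}w-\frac{s^2}{1+t}+O(t^{-2})
=\frac1t\Big[\frac{(1-s)^2}{\Lambda(\theta)}-s^2+o(1)\Big].
\]
The function $(1-s)^2/\Lambda(\theta)-s^2$ decreases strictly on $[0,1]$ and vanishes at
$s_*=1/(1+\sqrt{\Lambda(\theta)})$. Given $\varepsilon>0$, it follows that for large $t$ we have
$\dot\sigma\le-c/t$ when $\sigma\ge s_*+\varepsilon$, and $\dot\sigma\ge c/t$ when $\sigma\le s_*-\varepsilon$.
As $\int^\infty dt/t=\infty$, both $\sigma$ and $s$ tend to $s_*$. By \eqref{val},
\[
V^\theta=\frac12-\frac1{1+\sqrt{\Lambda(\theta)}} .
\]
This proves (ii), and (iii) follows from Proposition \ref{mean}.

\emph{Step 4: no rate.} Each $V_T^\theta$ is continuous in $\theta$. Hence the sets
\[
E_N=\big\{\theta:\ |V_T^\theta-V_{T'}^\theta|\le N(\phi(T)+\phi(T'))\ \text{ for all }T,T'\ge N\big\},\qquad N\in\mathbb N,
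\]
are closed in $(0,1)$. If $E_N$ contained an open interval, the convergence would be uniform there, and
$V^\theta$ would be continuous there. This contradicts (iii), so each $E_N$ is nowhere dense. Every $\theta$ with
$V_T^\theta-V^\theta=O(\phi(T))$ belongs to some $E_N$, which proves (iv). By \eqref{act}, Steps 3 and 4 apply
equally to the initial saddle action.
\end{proof}

\begin{remark}
The turnpike estimate for the state also fails in this game. If only $y_3(0)=1$ is nonzero, the optimal state
is $y_3(t)=(1+T-t)/(1+T)$. This tends to $\frac12$ along $T=2t$ and to $\frac23$ along $T=3t$. So no
$T$-independent process approximates it within $K(e^{-\mu t}+e^{-\mu(T-t)})$.
\end{remark}

The last result shows that the coupling between the Riccati equations is essential in Theorem \ref{two}.
It rests on Radon's classical linearization of a single Riccati equation.

\begin{proposition}\label{one}
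Suppose that there is one regime, $C=D=0$, (A1)$'$ holds, and $P_T(0)$ is bounded in $T$. If $V_T(x)$ converges
to a limit $V$ for some $x$, then $V_T(x)-V=O(1/T)$.
\end{proposition}

\begin{proof}
The matrix $\Pi(T)=P_T(0)$ solves $\dot\Pi=\Pi\tilde A+\tilde A^\top\Pi+\tilde Q-\Pi\tilde G\Pi$ for some constant
matrices $\tilde A,\tilde Q,\tilde G$. Let $\dot U=(\tilde G\Pi-\tilde A)U$, $U(0)=I$, and $Y=\Pi U$. Then
$\dot U=\tilde GY-\tilde AU$ and $\dot Y=\tilde A^\top Y+\tilde QU$. Hence $d=\det U$ and $(V_T(x)-V)\,d(T)$ are
exponential polynomials in $T$.

Write $d(T)=T^ke^{\gamma T}(d_0(T)+O(1/T))$, where $\gamma\in\R$ and $d_0\not\equiv0$ is a trigonometric polynomial
with real frequencies. By almost periodicity, $|d_0|\ge c$ somewhere in every interval of a certain fixed length.
Boundedness of $\Pi$ gives $|\dot d|\le K|d|$, and therefore $|d(T)|\ge cT^ke^{\gamma T}$ for all large $T$. On the
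other hand, $(V_T(x)-V)\,d(T)=o(T^ke^{\gamma T})$. A nonzero trigonometric polynomial does not tend to zero, so
this exponential polynomial is $O(T^{k-1}e^{\gamma T})$. Dividing by $d$ finishes the proof.
\end{proof}

\begin{remark}
The two constructions have different scopes. Theorem \ref{main} concerns the whole Riccati solution and all
large horizons, but uses $D\ne0$ and the exponent $3$. Theorem \ref{two} has $C=D=0$ and the optimal exponent $2$,
but concerns one initial pair and a sequence of horizons; its full Riccati solution does not converge,
because $h^{(0)}$ rotates. We do not know whether the Brjuno dichotomy can occur with $D=0$ or with
$\delta_T\ge c(1+T)^{-2}$. All limits above are limits of finite-horizon problems, and we do not assert that the
corresponding infinite-horizon games have saddle points.
\end{remark}

\end{document}
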